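\documentclass[10pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\bopt}{B}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb{E}}

\title{Beyond the Online Bidding Frontier for Learning-Augmented Multi-Option Ski Rental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{learning-augmented multi-option ski rental problem}, a season of unknown length must be covered by rentals of various periods and prices, given a prediction $N$ of that length. The best known consistency-robustness trade-offs are those of online bidding. Shin, Lee, and An attained the deterministic one, and the randomized one was determined in 2026. Neither can be improved by an amount independent of $N$.

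We show that both are beaten, at every level of robustness, by a margin that decays more slowly than any power of $N$, and we determine this margin. For randomized $\rho$-robust algorithms, the optimal gain in consistency is $\Theta(\exp(-\sqrt{2\Delta\ln N}))$ if $\rho>e$, where $\Delta$ is the distance between the two real roots of $e^z=\rho z$. It is $\Theta(\sqrt{\ln\ln N/\ln N})$ if $\rho=e$. For deterministic algorithms with robustness $1/(\lambda(1-\lambda))$, it is $N^{-(\ln(1/\lambda-1)+o(1))/\ln\ln N}$ if $\lambda<1/2$, and $\Theta(\ln\ln N/\ln N)$ if $\lambda=1/2$.
\end{abstract}

\section{Introduction}
In the \emph{learning-augmented multi-option ski rental problem}, a skier needs equipment on every day of a season whose end is revealed only when it comes. A shop offers several options, each with a price and a rental period, and the skier has a prediction $N$ of the length of the season. An algorithm is \emph{$\chi$-consistent} if its expected cost is at most $\chi$ times the optimum when the prediction is correct. It is \emph{$\rho$-robust} if this ratio is at most $\rho$ for every length.

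Without predictions, the best ratio is $4$ for deterministic algorithms~\cite{ZPX,AGKP} and $e$ for randomized ones~\cite{SLLA}. With predictions, Shin, Lee, and An~\cite{SLA} gave a deterministic $\frac1{1-\lambda}$-consistent $\frac1{\lambda(1-\lambda)}$-robust algorithm for $\lambda\in(0,1/2]$, matching a lower bound of~\cite{SLLA}. They also proved randomized upper and lower bounds, which did not meet.

That gap has since been closed through \emph{online bidding}, in which a player pays for successive bids until one reaches a hidden target. A bidding strategy becomes a rental strategy by spending each bid on as many days as it can buy. For $\rho\ge e$, let $s\le1\le r$ be the real roots of $e^z=\rho z$, and put $\Delta:=r-s$ and
\[
\chi^\star(\rho):=\begin{cases}(e^s-1)/s,& s\le\ln2,\\
\xi/s,& s>\ln 2,\text{ where $\xi\in(1,e]$ solves }\xi(2-\ln\xi)=e^s.\end{cases}
\]
Degryse, Saakour, D\"urr, and Angelopoulos~\cite{DSDA} attained consistency $\chi^\star(\rho)$ and proved it optimal for $\rho\ge2/\ln2$. Independently, Lee, Lee, Lee, Shin, and Yun~\cite{LLLSY} gave a Pareto-optimal bidding algorithm for the whole range.

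Ski rental, however, has a feature that bidding lacks. A failed bid is worthless, whereas the days of an expired rental still count toward the season. The hard instances of~\cite{SLLA} suppress this feature by using very long rental periods, and so they do not tell us what can be guaranteed for a given prediction.

This paper answers that question. Let $\chi_{\rm det}(\rho,N)$ be the supremum, over all sets of options, of the best consistency of a deterministic $\rho$-robust algorithm with prediction $N$. Define $\chi_{\rm rand}(\rho,N)$ in the same way for randomized algorithms. We place no restriction on the number of options, their prices, or the true length of the season. For fixed $\rho$ and $N\to\infty$, our results are the following.
\begin{itemize}
\item For $\lambda\in(0,1/2]$ and $\rho=\frac1{\lambda(1-\lambda)}$,
\[
\chi_{\rm det}(\rho,N)=\frac1{1-\lambda}-\begin{cases}N^{-(\ln(1/\lambda-1)+o(1))/\ln\ln N},&\rho>4,\\
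\Theta(\ln\ln N/\ln N),&\rho=4.\end{cases}
\]
\item For $\rho\ge e$,
\[
\chi_{\rm rand}(\rho,N)=\chi^\star(\rho)-\begin{cases}\Theta\big(\exp(-\sqrt{2\Delta\ln N})\big),&\rho>e,\\
\Theta\big(\sqrt{\ln\ln N/\ln N}\big),&\rho=e.\end{cases}
\]
\end{itemize}
Thus, for all large $N$, the guarantees of~\cite{SLA,DSDA,LLLSY} are strictly improved at every point of both frontiers. The gains tend to zero, as the known lower bounds require, but each is $N^{-o(1)}$. The largest occurs at $\rho=e$, where $\chi^\star(e)=e$ and a prediction is of no use in bidding. Three of the four rates are tight up to constant factors, and the fourth up to a factor $1+o(1)$ in the exponent.

Our algorithms rest on one observation. Only $N$ days precede the predicted end, so the number of days that a budget buys cannot grow quickly at every scale. Where it grows slowly, the days already owned make the next purchase noticeably cheaper. The money saved creates slack in the robustness constraint, and this slack lets us reduce all subsequent purchases before day $N$.

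Sections~\ref{sec:det} and~\ref{sec:rand} give the deterministic and randomized algorithms. Sections~\ref{sec:detlb} and~\ref{sec:randlb} prove the matching lower bounds.

\paragraph*{Related Work}
Consistency and robustness were introduced in~\cite{LV,KPS}. For two options, the optimal trade-offs follow from~\cite{KPS,ADJKR,WZ}. Li, Christianson, and Li~\cite{LCL} studied guarantees that depend on the value of the prediction, including for two-option ski rental. Without predictions, Meng~\cite{Meng} bounded how fast the deterministic ratio of multislope ski rental approaches $4$ as the number of options grows, and Hipke et al.~\cite{HIKL} studied the effect of a bounded range in line search.

Chrobak et al.~\cite{CKNY} proved the ratios $4$ and $e$ optimal for online bidding. Angelopoulos et al.~\cite{ADJKR} found its deterministic frontier, and Angelopoulos and Simon~\cite{AS} gave randomized bounds before~\cite{DSDA,LLLSY}.

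We borrow several ideas. Sampling a \emph{profile} at a random shift, the optimal profile $G$, and its delay equation are due to~\cite{DSDA,LLLSY}. Weighting the stopping days is the duality method of~\cite{CKNY,SLLA,SLA}. The long options of Section~\ref{sec:randlb} follow the button reduction of~\cite{SLLA}. We prove every fact that we use.

\section{Preliminaries}
An instance consists of a prediction $N\in\mathbb Z_{>0}$ and finitely many options. Option $i$ has a cost $c_i>0$ and a period $d_i\in\mathbb Z_{>0}\cup\{\infty\}$, and it may be bought repeatedly. Buying early never helps. A deterministic algorithm is therefore a sequence of options, each paid for only if its predecessors do not cover the season. A randomized algorithm is a distribution over such sequences. We write $\cost(T)$ for the amount paid in a season of $T$ days.

Let $\OPT(t)$ be a cheapest solution covering $t$ days, and let $\opt(t)$ be its cost, with $\opt(0)=0$. For $b\ge0$, let $\bopt(b)$ be a solution of cost at most $b$ that covers the most days, and let $D(b)$ be that number of days. Then
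\[
\opt(t)\le b\iff t\le D(b).
\]
As in~\cite{SLA}, we describe algorithms by \emph{appending} solutions to a sequence. In Sections~\ref{sec:det} and~\ref{sec:rand} we scale costs so that $\opt(N)=1$. Hence $D(b)<N$ for $b<1$.

Throughout, $\rho$ is fixed and $N$ is sufficiently large. Unless stated otherwise, implicit constants and the positive constants $c,C$ depend only on $\rho$. Their values may change from line to line.

\begin{remark}
Our hard instances have real costs, whereas~\cite{SLA} assumes rational ones. Each lower bound uses finitely many stopping days, for which there are finitely many purchase sequences. By compactness, a strict lower bound on the consistency survives every sufficiently small perturbation of the costs. The results thus hold for rational costs too.
\end{remark}

\section{Improved Deterministic Algorithm}\label{sec:det}
Fix $\lambda\in(0,1/2]$, and put $\chi:=1/(1-\lambda)$ and $\rho:=\chi/\lambda$.

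\begin{theorem}\label{thm:det}
There is a deterministic $\rho$-robust algorithm whose consistency is at most
$\chi-N^{-(\ln(1/\lambda-1)+o(1))/\ln\ln N}$ if $\lambda<1/2$, and at most $2-\Omega(\ln\ln N/\ln N)$ if $\lambda=1/2$.
\end{theorem}

The algorithm begins with geometric budgets, saves money on a single purchase, and then switches to a cheaper sequence. Given $y>0$, $z\ge0$, an integer $k\ge1$, and a sequence $(b_j)_{j\ge0}$, it appends
\[
\ldots,\bopt(\lambda^2y),\bopt(\lambda y),\bopt(y),\quad\bopt(z),\quad\bopt(b_{k-1}),\ldots,\bopt(b_0),\quad\bopt(\lambda^{-1}),\bopt(\lambda^{-2}),\ldots
\]
Only finitely many of the initial solutions are nonempty.

\begin{lemma}\label{lem:splice}
Suppose that $b_0=1$, that $b_1,\ldots,b_k>0$, and that $S_j:=\sum_{i\ge j}b_i$ satisfies $S_j=\rho b_{j+1}$ for all $j\ge0$ and $S_0\le\chi$. If
\begin{equation}\label{eq:splice}
D(y)+D(z)\ge D(b_k)\quad\text{and}\quad\chi y+z\le\min\{S_k,\rho y\},
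\end{equation}
then the algorithm is $S_0$-consistent and $\rho$-robust.
\end{lemma}
\begin{proof}
\emph{Consistency.} The total through $\bopt(z)$ is at most $\chi y+z\le S_k$. Hence the total through $\bopt(b_j)$ is at most $S_j$ for $j<k$. The solution $\bopt(b_0)$ covers $N$ days.

\emph{Robustness.} Consider the last solution that the algorithm starts.
If it is $\bopt(\lambda^iy)$, then $\opt(T)>\lambda^{i+1}y$ and the total is at most $\chi\lambda^iy=\rho\lambda^{i+1}y$.
If it is $\bopt(z)$, then $\opt(T)>y$ and the total is at most $\rho y$.
If it is $\bopt(b_j)$, then $\opt(T)>b_{j+1}$, by~\eqref{eq:splice} when $j=k-1$, and the total is at most $S_j=\rho b_{j+1}$.
If it is $\bopt(\lambda^{-i})$, then $\opt(T)>\lambda^{1-i}$ and the total is at most $\chi\lambda^{-i}=\rho\lambda^{1-i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
\emph{Case 1. $\lambda<1/2$.} Let $m:=\lceil\ln N/(\ln\ln N)^2\rceil$ and $K:=\lceil\ln N/\ln m\rceil+1$. Some $k\in\{1,\ldots,K\}$ satisfies $D(\lambda^k)\le mD(\lambda^{k+1})$. Otherwise $D(\lambda^K)\ge1$ and $D(\lambda)\ge m^{K-1}\ge N$.

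Let $\theta:=\lambda(1-\frac\lambda{1-\lambda})\in(0,1)$. The differences $D(\lambda^k(1-\theta^{i+1}))-D(\lambda^k(1-\theta^i))$ for $0\le i<m$ add up to at most $D(\lambda^k)$. So some $g=\lambda^k\theta^i$ satisfies
\[
D(\lambda^{k+1})+D(\lambda^k-g)\ge D(\lambda^k-\theta g).
\]
Choose
\[
y:=\lambda^{k+1},\qquad z:=\lambda^k-g,\qquad a:=\frac{\lambda g}{(1-\lambda)^k},\qquad b_j:=(1+a)\lambda^j-a(1-\lambda)^j .
\]
Both $\lambda^j$ and $(1-\lambda)^j$ satisfy the identity $S_j=\rho b_{j+1}$, and hence so does $b_j$. For $j\le k$ we have $a(1-\lambda)^j\le\lambda^{j+1}$, so $b_j>0$. Moreover, $b_k\le\lambda^k-\theta g$, and
\[
S_k=(1+a)\chi\lambda^k-g,\qquad\chi y+z=\chi\lambda^k-g,\qquad\rho y=\chi\lambda^k.
\]
Lemma~\ref{lem:splice} therefore gives consistency $S_0=\chi-a(1/\lambda-\chi)$, where $1/\lambda>\chi$ and $a\ge\lambda\theta^m(\frac\lambda{1-\lambda})^K$. The claim follows because $K=(1+o(1))\ln N/\ln\ln N$ and $m=o(K)$.

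\emph{Case 2. $\lambda=1/2$.} Let $m$ be the least positive integer with $m^m\ge N$, so $m=O(\ln N/\ln\ln N)$. As in Case 1, some $k\in\{6m,6m+2,\ldots,8m\}$ satisfies $D(2^{-k-1})\le mD(2^{-k-3})$. Cut $[2^{-k-2},2^{-k-1}]$ into $m$ intervals of length $g:=2^{-k}/(4m)$. One of them, $[b-g,b]$, satisfies
\[
D(b)-D(b-g)\le D(2^{-k-3})\le D(b/2).
\]
Choose $y:=b/2$, $z:=b-g$, $a:=(1-2^kb)/k$, and $b_j:=2^{-j}(1-aj)$. Then $b_k=b$, $\frac1{2k}\le a\le\frac3{4k}$, and $S_j=2^{1-j}(1-a(j+1))=4b_{j+1}$. Since $k\ge6m$, we have $S_k=2b-2^{1-k}a\ge2b-g=2y+z$. Lemma~\ref{lem:splice} gives consistency $2-2a\le2-1/(8m)$.
\end{proof}

\section{Improved Randomized Algorithm}\label{sec:rand}
This section proves the following theorem. To obtain the exact order of the gain, we collect savings from all scales.

\begin{theorem}\label{thm:rand}
There is a randomized $\rho$-robust algorithm whose consistency is at most $\chi^\star(\rho)-\Omega(e^{-\sqrt{2\Delta\ln N}})$ if $\rho>e$, and at most $e-\Omega(\sqrt{\ln\ln N/\ln N})$ if $\rho=e$.
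\end{theorem}

\subsection{Our algorithm}
We first construct the bidding profile of~\cite{DSDA,LLLSY} in a way that shows its rate of decay.

\begin{lemma}\label{lem:ext}
Let $F:[0,1]\to\mathbb R$ be measurable with $F(0)=s\int_0^1e^{-sy}F(y)\,dy$. Suppose that $c_1e^{rx}\le F(x)\le c_2e^{rx}$ with $c_1>0$. Then $F$ extends to $(-\infty,1]$ with the same bounds. The extension is locally Lipschitz on $(-\infty,0]$ and satisfies $F'(x)=F(x+1)/\rho$ almost everywhere there.
\end{lemma}
\begin{proof}
Consider the monotone operator that replaces $F(x)$ by $s\int_0^1e^{-sy}F(x+y)\,dy$ for each $x<0$. It fixes $e^{rx}$: this is clear if $r=s=1$, and otherwise follows from $e^{r-s}=r/s$. Start with $c_1e^{rx}$ on $x<0$ and iterate. The iterates increase and stay below $c_2e^{rx}$. Their limit satisfies $F(x)=se^{sx}\int_x^{x+1}e^{-sz}F(z)\,dz$ for $x\le0$. Differentiating and using $se^{-s}=1/\rho$ completes the proof.
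\end{proof}

Take a parameter $u\in(0,1]$ and let $\xi:=e^{s(1-u)}$. For $x\ge0$ define $G(x):=\max\{1,e^{s(x-u)}\}$ and $H(x):=\chi_u+\int_1^xG$, where
\[
\chi_u:=\int_0^1e^{s(1-y)}G(y)\,dy=\rho-\frac{\xi(1-\ln\xi)}s .
\]
We have $H(0)\ge(e^s-1)/s-1>0$, and integration by parts gives $H(0)=s\int_0^1e^{-sy}H(y)\,dy$. Extend $H$ by Lemma~\ref{lem:ext}, and put $G(x):=H(x+1)/\rho$ for $x<0$. Then $H(x)=\int_{-\infty}^xG$. The function $G$ is nondecreasing, and its only jump is from $\chi_u/\rho<1$ to $1$ at $x=0$. With $\varepsilon_u:=\chi_u-\xi/s$, we have
\begin{align}
H(x+1)&=\rho G(x),\quad G(x)=\Theta(e^{rx}),\quad G'(x)=G(x+1)/\rho=\Theta(e^{rx})&&(x<0),\label{eq:past}\\
H(x+1)&=\varepsilon_u+\rho e^{s(x-u)}\le\varepsilon_u+\rho G(x)&&(x\ge0).\label{eq:future}
\end{align}
Statements about derivatives hold almost everywhere, and the constants do not depend on $u$.

Next, define
\[
g(x):=\begin{cases}e^{sx}-e^{rx},&\rho>e,\\-xe^x,&\rho=e,\end{cases}\qquad J(x):=\int_{-\infty}^xg .
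\]
Then $g>0$ on $(-\infty,0)$, $g\le0$ on $[0,\infty)$, and $J(x+1)=\rho g(x)$. The second parameter is a positive integer $K$. Put $\bar a:=\kappa e^{-\Delta K}$ if $\rho>e$, and $\bar a:=\kappa/K$ if $\rho=e$. On $[-K,0)$ we have $\bar a(|g|+|g'|)=O(\kappa e^{rx})$. By~\eqref{eq:past}, we can fix $\kappa\in(0,1)$, depending only on $\rho$, such that
\begin{equation}\label{eq:small}
(G-ag)'(x)\ge\tfrac12G'(x)\quad\text{and}\quad(G-ag)(x)\ge G(x-1)\qquad(0\le a\le\bar a,\ -K\le x<0).
\end{equation}

We now define a \emph{budget} $b(x)$ and a \emph{payment} $P(x)$. Outside $[-K,0)$, let $b:=G$. The payment is
\[
P(x):=\begin{cases}\opt\big(D(b(x))-D(b(x-1))\big),&x<0,\\G(x),&x\ge0.\end{cases}
\]
Set $a_K:=0$. For $k=K,\ldots,1$, in this order, let
\[
b:=G-a_kg\ \text{ on }I_k:=[-k,1-k),\qquad
\sigma_k:=\int_{I_k}(b-P),\qquad
a_{k-1}:=\min\Big\{\bar a,\ a_k+\frac{\sigma_k}{J(1-k)}\Big\}.
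\]
Thus the saving $\sigma_k$ is used to lower the later budgets. By~\eqref{eq:small}, $b$ is increasing on each $I_k$, and
\begin{equation}\label{eq:mono}
b(y)\le G(x-1)\le b(x)\qquad\text{whenever }y\le x-1.
\end{equation}
In particular, $0\le P\le b\le G$ and $a_K\le\cdots\le a_0$.

The algorithm samples $\alpha$ uniformly from $[0,1)$ and runs one iteration for each $x\in\alpha+\mathbb Z$, in increasing order. If $x<0$, it appends $\OPT(D(b(x))-D(b(x-1)))$. If $x\ge0$, it appends $\bopt(G(x))$. All sufficiently early iterations are empty. Iteration $x$ costs at most $P(x)$, and after it at least $D(b(x))$ days are covered.

\subsection{Analysis}
\begin{lemma}\label{lem:guar}
If $\varepsilon_u\le a_0J(0)$, the algorithm is $(\chi_u-a_0J(0))$-consistent and $\rho$-robust.
\end{lemma}
\begin{proof}
Let $Q(x):=\int_{-\infty}^xP$. We claim that
\begin{equation}\label{eq:Q}
Q(-k)\le H(-k)-a_kJ(-k)\qquad(k=K,\ldots,0).
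\end{equation}
This holds for $k=K$. If it holds for some $k\ge1$, then integrating over $I_k$ gives
\[
Q(1-k)\le H(1-k)-a_kJ(1-k)-\sigma_k\le H(1-k)-a_{k-1}J(1-k).
\]
For a season of $T$ days, let $z:=\sup\{x:b(x)<\opt(T)\}$. Iteration $x$ is paid for only if $b(x-1)<\opt(T)$. Hence $\E\cost(T)\le Q(z+1)$.

\emph{Consistency.} If $T=N$, then $z=0$, and~\eqref{eq:Q} gives $Q(1)\le\chi_u-a_0J(0)$.

\emph{Robustness.} Since $Q$ is continuous, it suffices to show that $Q(x+1)\le\rho b(x)$ for all $x$. For $x<-K$, this follows from $Q\le H$ and~\eqref{eq:past}. For $x\ge0$, it follows from $Q(x+1)\le H(x+1)-a_0J(0)$ and~\eqref{eq:future}. Now let $x\in I_k$. We have $P\le G-a_kg$ on $[-k,\infty)$, because $a_j\ge a_k$ for $j\le k$ and $g\le0$ on $[0,\infty)$. By~\eqref{eq:Q},
\[
Q(x+1)\le H(x+1)-a_kJ(x+1)=\rho b(x).\qedhere
\]
\end{proof}

It remains to bound the savings from below. For $x<0$, let
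\[
L(x):=\ln\big(1+D(b(x))\big)\in[0,\ln N],\qquad\ell(x):=L(x)-L(x-1)\ge0.
\]
Put $\ell_k:=\int_{I_k}\ell$ and $V_k:=\sup_{I_k}L-\inf_{I_k}L$. The $\ell_k$ telescope. By~\eqref{eq:mono}, the $V_k$ of each parity add up to at most $\ln N$. Therefore
\begin{equation}\label{eq:sum}
\sum_{k=1}^K\ell_k\le\ln N\quad\text{and}\quad\sum_{k=1}^KV_k\le2\ln N.
\end{equation}

\begin{lemma}\label{lem:save}
For $1\le k\le K$, we have $\sigma_k\ge c\,e^{-rk-\ell_k}/(1+V_k)$.
\end{lemma}
\begin{proof}
Call a pair $y<x$ in $I_k$ \emph{good} if $L(x)-L(y)\le e^{-\ell(x)}$. For such a pair,
\[
1+D(b(y))>\big(1+D(b(x))\big)\big(1-e^{-\ell(x)}\big)=D(b(x))-D(b(x-1)).
\]
Since $D$ takes integer values, this implies $P(x)\le b(y)$. By~\eqref{eq:past} and~\eqref{eq:small}, $b(x)-P(x)\ge ce^{-rk}(x-y)$. Taking the supremum over $y$ and integrating over $x$ shows that $\sigma_k$ is at least $ce^{-rk}$ times the area of the set of good pairs.

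For $\theta\ge0$, let $\mu(\theta)$ be the measure of $\{x\in I_k:\ell(x)\le\theta\}$. Cover the range of $L$ on $I_k$ by at most $(1+V_k)e^\theta$ disjoint intervals of length $e^{-\theta}$. Two points of this set form a good pair if their $L$-values lie in the same interval. By Cauchy--Schwarz, the good pairs have area at least $\mu(\theta)^2e^{-\theta}/(2(1+V_k))$.

Let $Z:=\sup_{\theta\ge0}\mu(\theta)^2e^{-\theta}$, and let $\ell^*:(0,1)\to[0,\infty)$ be the nondecreasing rearrangement of $\ell$ on $I_k$. Since $\mu(\ell^*(v))\ge v$, we have $\ell^*(v)\ge\ln(v^2/Z)$. Integrating over $v$ gives $Z\ge e^{-\ell_k-2}$, which proves the lemma.
\end{proof}

\subsection{Choice of Parameters}
By construction, $a_0=\min\{\bar a,\sum_k\sigma_k/J(1-k)\}$. Lemma~\ref{lem:save}, the bounds~\eqref{eq:sum}, and two applications of the AM--GM inequality give
\begin{equation}\label{eq:amgm}
\sum_{k=1}^Ke^{sk}\sigma_k\ge c\sum_{k=1}^K\frac{e^{-\Delta k-\ell_k}}{1+V_k}
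\ge\frac{cK}{1+2\ln N/K}\exp\Big(-\frac{\Delta(K+1)}2-\frac{\ln N}K\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
\emph{Case 1. $\rho>e$.} If $s\le\ln2$, take $u:=1$, so that $\varepsilon_u=(e^s-2)/s\le0$. Otherwise take $u\in(0,1)$ with $\xi(2-\ln\xi)=e^s$, so that $\varepsilon_u=0$. In both cases $\chi_u=\chi^\star(\rho)$.

Let $R:=\sqrt{2\Delta\ln N}$ and $K:=\lceil R/\Delta\rceil$. Then $\bar a$ and the right-hand side of~\eqref{eq:amgm} are both $\Omega(e^{-R})$. Since $J(1-k)=O(e^{-sk})$, we get $a_0=\Omega(e^{-R})$. Lemma~\ref{lem:guar} completes this case.

\emph{Case 2. $\rho=e$.} Let $K:=\lceil2\ln N/\ln\ln N\rceil$ and $u:=\sqrt{2\bar a/e}$. Here $\Delta=0$ and $J(1-k)=ke^{1-k}\le Ke^{1-k}$. By~\eqref{eq:amgm},
\[
\sum_{k=1}^K\frac{\sigma_k}{J(1-k)}=\Omega\Big(\frac1{\sqrt{\ln N}\,\ln\ln N}\Big).
\]
This exceeds $\bar a=\kappa/K$ for large $N$, so $a_0J(0)=\bar a$. Also, $\varepsilon_u=e(1-(1+u)e^{-u})\le eu^2/2=\bar a$. Lemma~\ref{lem:guar} gives robustness $e$ and consistency $\chi_u-\bar a\le e^{1-u}=e-\Omega(K^{-1/2})$.
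\end{proof}

\section{Lower Bound for Deterministic Algorithms}\label{sec:detlb}
We use the notation $\lambda,\chi,\rho$ of Section~\ref{sec:det}.

\begin{theorem}
There are instances with prediction $N$ on which every deterministic $\rho$-robust algorithm has consistency at least $\chi-N^{-(\ln(1/\lambda-1)-o(1))/\ln\ln N}$ if $\lambda<1/2$, and at least $2-O(\ln\ln N/\ln N)$ if $\lambda=1/2$.
\end{theorem}

\paragraph*{Case 1. $\lambda<1/2$.}
Fix $q\in(1/2,1-\lambda)$ close enough to $1-\lambda$ that $\eta:=\rho q(1-q)-1$ lies in $(0,1)$. In this case constants may also depend on $q$. For a positive integer $K$, let $c_1<\cdots<c_M=1$ be the elements of
\[
\{1\}\cup\big\{\max\{\lambda^k-\lambda^K(1+\eta)^j,\ \eta\lambda^K\}:1\le k\le K,\ j\in\mathbb Z_{\ge0}\big\}.
\]
Let $d_i$ be one more than the largest number of days that options $1,\ldots,i-1$ can cover with budget $\chi c_i$.

\begin{lemma}
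We have $d_M\le K^Ke^{O(K)}$.
\end{lemma}
\begin{proof}
Choose a positive integer $h$ with $\beta:=\lambda^{-1/h}\le2/\chi$, and group the costs into blocks $(\beta^{-j-1},\beta^{-j}]$. Each $k$ contributes $O(K)$ costs, and all but $O(1)$ of them lie in the block with right endpoint $\lambda^k$. Thus $K$ blocks contain $O(K)$ costs each, and the remaining blocks contain $O(K)$ costs in total.

Consider a block with right endpoint $z$ and $n\ge1$ costs. Let $U\ge1/c_1$ be an upper bound on $d_i/c_i$ in all lower blocks. A budget of $\chi z$ cannot buy two options from this block. By induction, its $j$-th option lasts at most $j(1+2zU)\le3jzU$ days. Hence $d_i/c_i\le6nU$ throughout the block. Multiplying over the nonempty blocks gives $d_M\le(\eta\lambda^K)^{-1}\prod6n\le K^Ke^{O(K)}$.
\end{proof}

We can therefore take $K=(1-o(1))\ln N/\ln\ln N$ with $d_M\le N$, and then increase $d_M$ to $N$. Every solution that covers $N$ days at cost at most $\chi$ contains option $M$. In particular, $\opt(N)=1$.

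Suppose that a $\rho$-robust algorithm has $\cost(N)\le\chi-\rho(\lambda/q)^K$. We show that for each $k=0,\ldots,K$ it makes a purchase of cost $\lambda^k-f_k$ that brings its total to $\chi\lambda^k-\sigma_k$, where
\[
\sigma_k\ge\rho\lambda^Kq^{k-K}\quad\text{and}\quad f_k\le(1-q)\sigma_k.
\]
For $k=0$, take the purchase of option $M$.

Given the purchase for some $k<K$, put $\delta:=\sigma_k/\rho\ge\lambda^K$ and $w:=\lambda^{k+1}-(1+\eta)\delta=\lambda^{k+1}-q(1-q)\sigma_k$. Since $\chi(1-q)<1$, the earlier purchases have total cost
\begin{equation}\label{eq:before}
\chi\lambda^{k+1}-\sigma_k+f_k\le\chi\lambda^{k+1}-q\sigma_k<\chi w.
\end{equation}
In particular, $w>0$. If they cover $t$ days, robustness on day $t+1$ gives $\opt(t+1)\ge\lambda^{k+1}-\delta=w+\eta\delta$. Choosing $j$ with $\delta<\lambda^K(1+\eta)^j\le(1+\eta)\delta$ shows that some cost $c_i$ lies in $[w,w+\eta\delta)$.

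If every earlier purchase were cheaper than $w$, then~\eqref{eq:before} and the definition of $d_i$ would give $t+1\le d_i$. This would imply $\opt(t+1)\le c_i$, a contradiction. So some earlier purchase costs at least $w$, and we take it for $k+1$. By~\eqref{eq:before}, $\sigma_{k+1}\ge q\sigma_k$. Also $f_{k+1}\le q(1-q)\sigma_k\le(1-q)\sigma_{k+1}$, completing the induction.

For $k=K$ the total is at most $(\chi-\rho)\lambda^K<0$, which is impossible. Hence the consistency exceeds $\chi-\rho(\lambda/q)^K$. As $q$ can be arbitrarily close to $1-\lambda$, this proves Case~1.

\paragraph*{Case 2. $\lambda=1/2$.}
Let $p:=30\ln\ln N$, $K:=(\ln N)/p$, and $\eta:=e^{-p/10}\le K^{-3}$. The \emph{power-law instance} has an option of period $d$ and cost $d^{1/p}$ for each $d=1,\ldots,N^2$. By subadditivity, $\opt(t)=t^{1/p}$ for $t\le N^2$. Define the \emph{position} of $t\ge1$ as $x_t:=(\ln t)/p$. A purchase that moves the coverage from position $x$ to $x+h$ costs $e^x\omega(h)$, where $\omega(h):=(e^{ph}-1)^{1/p}$. From $\omega(h)\ge\min\{ph,1\}$ and $\omega(h)\ge e^h(1-e^{-ph})$, we obtain
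\begin{equation}\label{eq:omega}
\omega(h)\ge10h\quad(h\le1/10),\qquad\omega(h)\ge(1-\eta)e^h\quad(h\ge1/10).
\end{equation}

Suppose that a $4$-robust algorithm has covered $t$ days, $1\le t<N$, at total cost $ze^x$, where $x=x_t$. Then $z\ge1$. Its next purchase satisfies $z+\omega(h)\le4(1+1/t)^{1/p}$, so $h\le2$, and it changes $z$ into $z'=(z+\omega(h))e^{-h}$. The first purchase ends at a position at most $\ln4$, so some purchase ends in $[1,3]$.

We claim that $z\ge2-\varepsilon$ from that purchase on, where $\varepsilon:=8/(x+5)$. This is true initially, since $z\ge1$. If $h\le1/10$, then~\eqref{eq:omega} gives
\[
z'\ge2-\varepsilon+7h\ge2-\frac8{x+h+5}.
\]
Otherwise, since $1/t\le\eta$, we have $(1-\eta)e^h\le2+\varepsilon+4\eta$. Using $x<K$ and $\eta\le K^{-3}$, we get
\[
z'\ge\frac{2-\varepsilon}{2+\varepsilon}+1-O(\eta)=2-\frac8{x+9}-O(\eta)\ge2-\frac8{x+7}\ge2-\frac8{x+h+5}.
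\]
This proves the claim. Once day $N$ is covered we have $x\ge K$, and thus $\cost(N)\ge(2-8/K)\opt(N)$.\qed

\section{Lower Bound for Randomized Algorithms}\label{sec:randlb}
\begin{theorem}
There are instances with prediction $N$ on which every randomized $\rho$-robust algorithm has consistency at least $\chi^\star(\rho)-O(e^{-\sqrt{2\Delta\ln N}})$ if $\rho>e$, and at least $e-O(\sqrt{\ln\ln N/\ln N})$ if $\rho=e$.
\end{theorem}

In both cases we give each stopping day $T$ a weight $w_T\ge0$. We then bound the \emph{weighted cost} $\sum_Tw_T\cost(T)$ of every purchase sequence from below. A purchase made when $t$ days are covered contributes its cost times $\sum_{T>t}w_T$.

\paragraph*{Case 1. $\rho>e$.}
Take $u,\xi,G,H$ as in Case 1 of the proof of Theorem~\ref{thm:rand}. Let $\Lambda(x):=e^{-sx}$ for $x<0$, and $\Lambda(x):=\ln\xi=s(1-u)$ for $0\le x\le u$. If $u=1$, let $\Lambda(x):=0$ for $x>u$. If $u<1$, the function $F(y):=\Lambda(u-y)$ on $[0,1]$ satisfies
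\[
s\int_0^1e^{-sy}F(y)\,dy=s(1-u)(1-e^{-su})+s(1-u)e^{-su}=F(0).
\]
We extend it by Lemma~\ref{lem:ext} and put $\Lambda(x):=F(u-x)$ for $x>u$.

In either case, $-\Lambda'(x)=\Lambda(x-1)/\rho$ outside $[0,u]$, and $\Lambda(x)=O(e^{-rx})$ as $x\to\infty$. Let $\nu$ be the measure with $\nu((x,\infty))=\Lambda(x)$. Its only atom is at $0$ and has mass $m:=1-\ln\xi>0$. Define the potential
\[
\varphi(x):=\int_{(-\infty,x]}G(z+1)\,\nu(dz).
\]
Then $\varphi(\infty)$ is finite, and $\varphi'(x)=\Theta(e^{\Delta x})$ for $x<0$.

\begin{lemma}\label{lem:dual}
The following hold.
\begin{itemize}
\item[(a)] $\varphi(\infty)=m\chi^\star(\rho)+\rho\int_{z\ne0}G\,d\nu$.
\item[(b)] $\Lambda(x)G(w)\ge\varphi(w)-\varphi(x)$ for all $x,w$.
\item[(c)] If $x\le w<0$ and $\theta:=\max\{0,1-(w-x)\}$, then (b) holds with a surplus of at least $c\theta^2e^{\Delta w}$.
\end{itemize}
\end{lemma}
\begin{proof}
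We first check that $d\varphi(x)=\Lambda(x-1)\,dG(x)$. Outside $[0,u]$, both measures have density $\Lambda(x-1)G(x+1)/\rho$. On $(0,u]$, both vanish. Their atoms at $0$ are $m\xi$ and $e^s(1-\chi_u/\rho)$, which are equal.

The functions $\Lambda(x)$ and $G(x+1)$ have no common jump, and their product vanishes at $-\infty$. The product rule therefore gives
\begin{equation}\label{eq:key}
\Lambda(x)G(x+1)=\varphi(x+1)-\varphi(x).
\end{equation}
Integrating over $x$ and using Fubini's theorem yields $\varphi(\infty)=\int H(z+1)\,\nu(dz)$. We have $H(1)=\chi^\star(\rho)$. By~\eqref{eq:past} and~\eqref{eq:future}, $H(z+1)=\rho G(z)$ for $\nu$-almost every $z\ne0$. This proves (a).

By~\eqref{eq:key} at $w-1$,
\[
\Lambda(x)G(w)-\varphi(w)+\varphi(x)=\int_{(w-1,x]}\big(G(z+1)-G(w)\big)\,\nu(dz),
\]
where the integral means $-\int_{(x,w-1]}$ if $x<w-1$. Since $G$ is nondecreasing, (b) follows.

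For (c), note that $G(w+a)-G(w)\ge cae^{rw}$ for $0\le a\le1$. This follows from~\eqref{eq:past} if $w+a<0$, and from the jump of $G$ at $0$ otherwise. On $(w-1,x]$, the density of $\nu$ is at least $se^{-sw}$. Integrating proves (c).
\end{proof}

\subparagraph*{The instance.}
Let $A$ be a large constant and $K\ge1$ a real number. For $x\in[-K,0]$, define
\[
p(x):=A+\Delta(x+K)-\ln(1+x+K),\qquad\tau(x):=\exp\int_{-K}^xp,\qquad N_0:=\tau(0).
\]
By increasing $A$ we can make $p_0:=\min p$ exceed any given constant, uniformly in $K$. In particular, assume $p_0\ge\max\{r,2\}$. For large $A$ we also have $p(x)=\Omega(1+x+K)$, and so
\begin{equation}\label{eq:p}
e^{-p(x)}/p(x)=O(e^{-\Delta(x+K)}).
\end{equation}
Let $X(t):=\tau^{-1}(t)$ for $1\le t<N_0$, and $X(0):=-K$. For $t\ge N_0$ let $X(t):=0^-$, meaning that functions are evaluated by their left limits at $0$.

For each integer $1\le d<N_0$ there is a \emph{short} option of period $d$ and cost $G(X(d))$. Since $p_0\ge r$, each short option costs $\Omega(1/N_0)$ per day. Hence, if $N\ge CN_0$, covering $N$ days by short options costs at least $\varphi(\infty)/m$. For a suitable constant $A'$,
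\[
\ln(CN_0)\le\frac{\Delta K^2}2-K\ln K+A'K\le\frac{(\Delta K-\ln K+A')^2}{2\Delta}.
\]
We take $K$ to be the larger solution of $\Delta K-\ln K+A'=\sqrt{2\Delta\ln N}$. Then $N\ge CN_0$ and
\begin{equation}\label{eq:K}
Ke^{-\Delta K}=O(e^{-\sqrt{2\Delta\ln N}}).
\end{equation}

There are also \emph{long} options $j=0,\ldots,n$ of cost $G(y_j)$ and period $d_j$, where $y_0:=0$ and $d_0:=N$. If $u=1$, we take $n=0$, and then $\varphi(y_n)=\varphi(\infty)$. If $u<1$, we take $n=M^2$ and $y_j:=u+j/M$ for $j\ge1$. Here $M$ is an integer so large that $1/M$ and $\varphi(\infty)-\varphi(y_n)$ are at most $e^{-\Delta K}$.

The weights are obtained from $\nu$ by sending each $z\ge-K$ to a day $T(z)$. For $z<0$, let $T(z):=\lfloor\tau(z)\rfloor+1$. For $z\ge0$, let $T(z):=d_j$ for the least $j$ with $y_j\ge z$, or $d_n$ if there is no such $j$. Every day $d_j$ has positive weight. We choose $d_1<\cdots<d_n$ in turn, each so large that covering $d_j$ days without a long option of index at least $j$ has weighted cost at least $\varphi(\infty)$. By the choice of $K$, this also holds for $j=0$.

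The next lemma shows that accumulated days are of little use on this instance.

\begin{lemma}\label{lem:short}
Suppose that a short option of period $d$ is bought when $t$ days are covered. Let $x:=X(t)$, $w:=X(d)$, and $y:=X(t+d)$. If $A$ is a sufficiently large constant, then
\[
\Lambda(x)G(w)\ge\varphi(y)-\varphi(x)-O(e^{-\Delta K})(y-x).
\]
\end{lemma}
\begin{proof}
The constants $c,C$ in this proof do not depend on $A$. If $t=0$, then $y=w$ and Lemma~\ref{lem:dual}(b) applies.

Suppose that $d\le t$. Then $y-x\le d/(tp_0)\le1$, so $\varphi(y)-\varphi(x)\le Ce^{\Delta x}d/(tp_0)$. Also $x-w\le\ln(t/d)/r$, so $\Lambda(x)G(w)\ge ce^{\Delta x}d/t$. For large $p_0$, the claim holds with no error term.

Suppose that $d>t\ge1$. Define $\theta$ as in Lemma~\ref{lem:dual}(c), and let $\bar p$ be the minimum of $p$ on $[w-1,w+1]\cap[-K,0]$. Then $t/d=\exp(-\int_x^wp)\le e^{-(1-\theta)\bar p}$. Since $y-w\le(\ln2)/p_0\le1$, we have $y-w\le t/(d\bar p)$. Therefore
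\begin{equation}\label{eq:gain}
\varphi(y)-\varphi(w)\le Ce^{\Delta w}e^{-(1-\theta)\bar p}/\bar p .
\end{equation}
If $\theta\ge1/\bar p$, the surplus $c\theta^2e^{\Delta w}$ covers~\eqref{eq:gain} for large $p_0$. Indeed, $Ce^{-\bar p/2}/\bar p\le c/\bar p^2$ handles $\theta\le1/2$, and $C/\bar p\le c/4$ handles $\theta>1/2$. If $\theta<1/\bar p$, then~\eqref{eq:gain} is $O(e^{-\Delta K})$ by~\eqref{eq:p}, while $y-x\ge1-\theta\ge1/2$. Lemma~\ref{lem:dual}(b) then gives the claim.
\end{proof}

\subparagraph*{The weighted cost.}
We claim that every purchase sequence has weighted cost at least $\varphi(\infty)-O(Ke^{-\Delta K})$. By the choice of the periods, we may assume that no day $d_j$ is covered before a long option of index at least $j$ is bought.

Let $t^*<N$ be the coverage just before the first long purchase. A purchase made at coverage $t<N$ is counted with weight at least $\Lambda(X(t))$. By Lemma~\ref{lem:short}, the purchases before the first long one contribute at least
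\[
\varphi(X(t^*))-\varphi(-K)-O(Ke^{-\Delta K}).
\]
Now consider the long purchases whose index exceeds all earlier indices. The first is counted with weight at least $\Lambda(X(t^*))$. After one of index $j<n$, the next is made before day $d_{j+1}$ is covered, so it is counted with weight at least $\Lambda(y_j)$. By Lemma~\ref{lem:dual}(b), these purchases contribute at least $\varphi(y_n)-\varphi(X(t^*))$. Since $\varphi(-K)=O(e^{-\Delta K})$, the claim follows.

On the other hand, $\opt(T(z))\le G(z)+G(-K)$ for $z<0$, by using the periods $\lfloor\tau(z)\rfloor$ and $1$. We have $G(-K)\Lambda(-K)=O(e^{-\Delta K})$. If $u<1$, we also have $\opt(T(z))\le e^{s/M}G(z)$ for $z>0$. Every $\rho$-robust algorithm thus satisfies
\[
\varphi(\infty)-O(Ke^{-\Delta K})\le m\,\E\cost(N)+\rho\int_{z\ne0}G\,d\nu+O(e^{-\Delta K}).
\]
Lemma~\ref{lem:dual}(a) gives $\E\cost(N)\ge\chi^\star(\rho)-O(Ke^{-\Delta K})$. Together with $\opt(N)\le1$ and~\eqref{eq:K}, this proves Case~1.

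\paragraph*{Case 2. $\rho=e$.}
We return to the power-law instance of Section~\ref{sec:detlb} and its notation $p,K,\eta,x_t,\omega$. For a large constant $A\ge4\pi^2$, let
\[
f(x):=\sin^2\Big(\frac{\pi x}{2K}\Big)+\frac A{K^2}.
\]
Then $|f'|\le\pi\sqrt f/K\le f/2$ and $|f''|\le5/K^2$. Put $W(t):=f(x_t)e^{-x_t}$ for $1\le t<N^2$, with $W(0):=W(1)$ and $W(t):=0$ for $t\ge N^2$. This function is nonincreasing, and we use the weights $w_T:=W(T-1)-W(T)$.

Since $e^h-eh\ge ch(h-1)^2$ for all $h\ge0$, the bounds~\eqref{eq:omega} give
\[
\omega(h)\ge eh+ch(h-1)^2-e\eta h.
\]
Taylor's theorem gives
\[
\int_x^{x+h}f(z-\tfrac12)\,dz\le f(x)h+\tfrac12f'(x)h(h-1)+\frac{Ch\,(1+(h-1)^2)}{K^2},
\]
with $C$ independent of $A$. By AM--GM and $f'^2\le\pi^2f/K^2$, we have $\frac e2|f'|\,|h-1|\le\frac c2f(h-1)^2+O(K^{-2})$. For large $A$ we also have $eC/K^2\le\frac c2f$. Combining these estimates yields
\begin{equation}\label{eq:taper}
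f(x)\omega(h)\ge e\int_x^{x+h}f(z-\tfrac12)\,dz-O(h/K^2).
\end{equation}

The left-hand side of~\eqref{eq:taper} is the contribution of a purchase from position $x$ to $x+h$. For a purchase that passes position $2K$, we may shorten $h$, since $\omega$ is increasing. The very first purchase, if it ends at position $x$, contributes $Ae^x/K^2$. This is at least $e\int_0^xf(z-\frac12)\,dz-O(K^{-2})$, because the integral is $O((1+x^3)/K^2)$. As $f$ has period $2K$, every sequence has weighted cost at least $e\int_0^{2K}f-O(1/K)$.

Let $\delta_t:=x_{t+1}-x_t\le1/t$. Summation by parts and $|f'|\le f/2$ give
\[
\sum_Tw_T\opt(T)=f(0)+\sum_{t=1}^{N^2-1}f(x_t)(e^{\delta_t}-1)
\le\int_0^{2K}f+O\Big(f(0)+\sum_{t\ge1}\frac{f(x_t)}{t^2}\Big).
\]
The error term is $O(K^{-2})$, since $f(x_t)=O((1+\ln t)^2/K^2)$. Consequently,
\begin{equation}\label{eq:slack}
\sum_Tw_T\big(e\opt(T)-\E\cost(T)\big)\le O(1/K).
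\end{equation}

For an $e$-robust algorithm, every term in~\eqref{eq:slack} is nonnegative. Suppose that its consistency is $e-\gamma$ with $\gamma>0$, and recall that $\opt(N)=e^K$. Every day $T$ with $K-\gamma/(2e)\le x_T\le K$ satisfies
\[
e\opt(T)-\E\cost(T)\ge e\opt(T)-\E\cost(N)\ge\gamma e^K/2 .
\]
These days have total weight at least $\gamma e^{-K}/(8e)$, because $-(f(x)e^{-x})'\ge e^{-K}/4$ on $[K-1,K]$. Hence~\eqref{eq:slack} gives $\gamma^2=O(1/K)=O(\ln\ln N/\ln N)$.\qed

\end{document}
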